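# Optimal Control of a Single-Stage Hybrid System With Periodic Arrivals: Blocks and Continued Fractions

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the single-stage hybrid system of Cassandras, Pepyne, and Wardi, an optimal sample path splits into blocks of jobs that can be optimized separately. We ask how many different blocks occur under periodic arrivals, when all jobs have the same convex costs of processing time and system time. Suppose that a periodic source releases its jobs on the ticks of a clock. Then either a vanishing fraction of the jobs begin blocks or, apart from boundedly many jobs at the ends of the horizon, the optimal path consists of copies of at most two fixed blocks. The latter always holds if the system-time cost is strictly increasing. The blocks are found by a form of Euclid's algorithm, with work independent of the horizon. For an irrational period and a heavily weighted smooth processing cost, we determine their lengths asymptotically under a sign condition on the system-time cost. Finally, for a strictly increasing system-time cost, two merged periodic sources produce at most three block lengths away from the ends, whereas three sources can produce arbitrarily many.

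*Index Terms*—Continued fraction, critical job, hybrid system, optimal control, Sturmian sequence.

## I. INTRODUCTION

A workcenter that controls its processing times must weigh the quality of its jobs against their timeliness. Cassandras, Pepyne, and Wardi [1] modeled this tradeoff as a hybrid system with known arrival times. They showed that an optimal sample path is cut into *blocks* by idle periods and by *critical jobs*, which depart exactly when the next job arrives. Locating the cuts is the main difficulty. Later work gave algorithms that sweep through a given arrival sequence [2], [3], and controllers for unknown or Poisson arrivals [4], [5].

Arrival times known far in advance often come from a timetable. If they are equally spaced, the problem is simple. Suppose, however, that orders are generated every $\tau$ time units and delivered only at integer times, or that two product streams with different periods share the server. The arrivals then need never repeat. *How many different blocks does the optimal sample path contain, and which ones?* To our knowledge, this question has not been considered.

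The closest earlier results concern queues whose service times are not controlled. Periodic sequences rounded to a clock are known there as regular or Sturmian sequences, and their optimality as inputs goes back to Hajek [6] (see also [7]). Gaujal and Hyon [8] and Hordijk and van der Laan [9] used continued fractions to compute the mean waiting time of a deterministic queue with such an input. With a given service time, the cuts are found by comparing accumulated work with elapsed time. Under optimal control, each service time depends on later arrivals, and blocks may end without any idling. The cuts must instead be found from the costates.

We obtain three groups of results, all for jobs with identical convex costs. First, for clocked arrivals, one costate inequality is the stopping rule of Euclid's algorithm applied to $\tau$. When the algorithm stops, it gives the exact optimal controls away from the ends of the horizon. The same two blocks solve the problem in which release times are also chosen. Second, for irrational $\tau$ and a large processing cost, we make the stopping rule explicit under smoothness and sign conditions. The frequency of critical jobs then depends on how well $\tau$ can be approximated by rationals. Third, for increasing system-time costs, we show that the number of block lengths is bounded for two merged sources, but not for three.

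Section II formulates the problem, and Section III collects optimality conditions. Sections IV and V treat clocked arrivals, and Section VI treats merged sources.

## II. PROBLEM FORMULATION

Jobs $i=0,\ldots,N-1$ arrive at times $a_0\le a_1\le\cdots$ and are served in that order. The control $u_i>0$ is the processing time of job $i$. Its start time $y_i$ and departure time $x_i$ satisfy

$$y_i=\max(x_{i-1},a_i),\qquad x_i=y_i+u_i,\qquad x_{-1}=-\infty.$$

The problem is

$$\min_{u_0,\ldots,u_{N-1}}\ J=\sum_{i=0}^{N-1}\big[\theta(u_i)+\psi(x_i-a_i)\big].\tag{1}$$

The following two assumptions hold throughout.

*Assumption* **A1**: $\theta$ is positive, continuously differentiable, strictly convex, and decreasing on $(0,\infty)$, with $\theta(0^+)=\infty$.

*Assumption* **A2**: $\psi$ is convex and continuously differentiable on $[0,\infty)$, with $\psi(\infty)=\infty$.

These cover the separable class of [1, Sec. V] with identical jobs and due dates at a fixed allowance after arrival. An example is $\theta(u)=\beta/u$, $\psi(s)=(s-\delta)^2$, for which $J$ need not be convex in the controls. The next assumption is used only where stated.

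*Assumption* **A3**: $\psi'(s)>0$ for $s>0$.

*Definition 1:* Job $i$ is a *leader* if $y_i=a_i$, and it *waits* otherwise. A *block* consists of a leader and the waiting jobs before the next leader. Job $i$ is *critical* if $x_i=a_{i+1}$, and it ends a *busy period* if $x_i<a_{i+1}$. Lengths are counted in jobs.

*Definition 2:* The arrivals are *clocked*, with period $\tau>0$, if

$$a_i=\lfloor i\tau+\phi\rfloor\tag{2}$$

for some real $\phi$. The *phase* of job $i$ is the fractional part $z_i=\{i\tau+\phi\}$.

## III. CONDITIONS FOR OPTIMALITY

### A. Window Problems

As in the convex reformulations of [10], we treat event times as decision variables. For $j<k$, $s\ge a_j$, and $\max(s,a_{k-1})<t\le\infty$, let $\mathcal P(j,k;s,t)$ be the problem

$$\min\sum_{i=j}^{k-1}\big[\theta(x_i-y_i)+\psi(x_i-a_i)\big]$$

subject to $y_j=s$, $y_k=t$, and $a_i\le y_i<x_i\le y_{i+1}$ for $j\le i<k$. On a feasible path, set $u_i=x_i-y_i$ and

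$$\lambda_i=-\theta'(u_i)>0,\quad g_i=\psi'(x_i-a_i),\quad \mu_i=\lambda_i-g_i,\quad \nu_i=\lambda_i-\mu_{i-1}.$$

*Lemma 3.1:* $\mathcal P(j,k;s,t)$ has a unique solution, and it satisfies $y_i=\max(x_{i-1},a_i)$ for $j<i<k$. A feasible path is the solution if and only if

$$\mu_i\ge0,\ \text{with equality if }x_i<y_{i+1}\qquad(j\le i<k),\tag{3}$$

$$\nu_i\ge0,\ \text{with equality if }y_i>a_i\qquad(j<i<k).\tag{4}$$

*Proof:* The problem is feasible and convex, with compact sublevel sets. If $y_i>\max(x_{i-1},a_i)$, lowering $y_i$ reduces the cost, so every solution obeys the recursion. Strict convexity of $\theta$ determines the $u_i$, and the recursion then determines the path. The constraints are linear, and (3)–(4) are the Kuhn–Tucker conditions, with multipliers $\mu_i$ for $x_i\le y_{i+1}$ and $\nu_i$ for $y_i\ge a_i$. ∎

Thus (1) is $\mathcal P(0,N;a_0,\infty)$. The restriction of a solution to a smaller window solves that window's problem with its own boundary values. Also, whenever job $i+1$ waits,

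$$y_{i+1}=x_i,\qquad \lambda_{i+1}=\mu_i=\lambda_i-g_i.\tag{5}$$

Since $\theta'$ is injective, a stretch of jobs $j,\ldots,k-1$ in which all but the first wait is determined by its arrivals and $(y_j,\lambda_j)$. It is also determined by its arrivals and $(x_{k-1},\mu_{k-1})$. We call this property *propagation*.

The next lemma uses the lattice argument of Topkis [11].

*Lemma 3.2 (Comparison):* Consider two window problems on the same indices, with $a\le\tilde a$, $s\le\tilde s$, and $t\le\tilde t$. Their solutions satisfy $x\le\tilde x$ and $y\le\tilde y$. If $s=\tilde s$, then $\lambda_j\ge\tilde\lambda_j$. If $t=\tilde t<\infty$, then $\mu_{k-1}\le\tilde\mu_{k-1}$.

*Proof:* Write $\wedge,\vee$ for minimum and maximum. Every convex $F$ satisfies

$$F(b\wedge\tilde b-c\wedge\tilde c)+F(b\vee\tilde b-c\vee\tilde c)\le F(b-c)+F(\tilde b-\tilde c).\tag{6}$$

The componentwise minimum of the two solutions is feasible for the first problem, and the maximum is feasible for the second. By (6), their total cost is at most the sum of the optimal costs. Uniqueness gives $x\le\tilde x$ and $y\le\tilde y$. The claim on $\lambda_j=-\theta'(x_j-s)$ follows. Finally, (3) gives

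$$\mu_{k-1}=\big[-\theta'(t-y_{k-1})-\psi'(t-a_{k-1})\big]^+,\tag{7}$$

which is nondecreasing in $y_{k-1}$ and $a_{k-1}$. ∎

*Lemma 3.3:* Assume **A3**, and let $a_k-a_j\ge(k-j)\tau-D$ for all $j<k$, where $\tau,D>0$. Then every block of a solution has length at most

$$L=\lceil 2D/\tau\rceil+\big\lceil|\theta'(\tau/2)|/\psi'(\tau/2)\big\rceil.$$

*Proof:* Number the jobs of the block $0,\ldots,n-1$, and suppose that $n>m=\lceil2D/\tau\rceil$. By (5), the $u_i$ increase along the block. Job $m$ waits, so $u_0+\cdots+u_{m-1}>a_m-a_0\ge m\tau/2$. Hence $x_i-a_i\ge u_i>\tau/2$ for $i\ge m-1$, and

$$0<\lambda_{n-1}\le|\theta'(\tau/2)|-(n-m)\psi'(\tau/2).\qquad∎$$

### B. Words and Junctions

A *word* $X=(T_0,\ldots,T_{q-1})$ is a list of interarrival times with $T_{q-1}>0$. Put $a_i=T_0+\cdots+T_{i-1}$. The *solution of $X$* is that of $\mathcal P(0,q;0,a_q)$. Let $c(X)$ be its cost, and set $\lambda(X)=\lambda_0$ and $\mu(X)=\mu_{q-1}$.

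*Definition 3:* A word is *indecomposable* if its solution is a single block. The junction $X|Y$ is *stable* if $\mu(X)\le\lambda(Y)$.

By Lemma 3.1, placing the solutions of $X_1,\ldots,X_n$ end to end solves the word $X_1\cdots X_n$ exactly when all the junctions are stable. We also admit the infeasible word $(0)$. It is regarded as indecomposable, with $\lambda=\mu=\infty$.

*Lemma 3.4 (Merging):* Let $X$ and $Y\ne(0)$ be indecomposable, with $X|Y$ unstable. Then $XY$ is indecomposable, $\lambda(XY)<\lambda(X)$, and $\mu(XY)\ge\mu(Y)$. The last inequality is strict if $\mu(Y)>0$.

*Proof:* In the solution of $XY$, the first job of $Y$ waits. This is forced if $X=(0)$. In any other case, if it did not wait, the solution would consist of the solutions of $X$ and $Y$, and the junction would be stable.

Applying Lemma 3.2 to each part shows that all other interior jobs still wait, and gives both inequalities in weak form. If $\lambda(XY)=\lambda(X)$, forward propagation shows that the first job of $Y$ does not wait. If $\mu(XY)=\mu(Y)>0$, both last jobs depart at the terminal time by (3), and backward propagation gives the same contradiction. ∎

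## IV. OPTIMAL SAMPLE PATHS UNDER CLOCKED ARRIVALS

### A. Factorization of the Arrivals

Consider the binary tree whose root is the pair of one-letter words $(\lfloor\tau\rfloor)$, $(\lfloor\tau\rfloor+1)$, and in which a node $(A,B)$ has left child $(A,AB)$ and right child $(AB,B)$. At any node, let $q,q'$ be the lengths of $A,B$, and $p,p'$ the sums of their letters. Then $p'q-pq'=1$. This is the Stern–Brocot tree: the two children split the interval $[p/q,p'/q')$ at $(p+p')/(q+q')$.

For $\tau$ in the interval of a node, put

$$\alpha=q\tau-p,\qquad\alpha'=p'-q'\tau,\qquad f=\alpha+\alpha'.$$

Then $q\alpha'+q'\alpha=1$. Extend (2) to all integers $i$, and call job $i$ *marked* if $z_i<f$. The following fact is classical (see [12, Ch. 2]), and we prove the form that we need.

*Lemma 4.1:* The marked jobs cut the interarrival sequence into copies of $A$ and $B$. At a marked job with $z_i<\alpha'$, a copy of $A$ begins and $z_{i+q}=z_i+\alpha$. At any other marked job, a copy of $B$ begins and $z_{i+q'}=z_i-\alpha'$.

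*Proof:* At the root, $f=1$ and the statement follows from (2). Assume it at a node. A marked job ends a copy of $A$ exactly when $z_i\ge\alpha$, and begins a copy of $B$ exactly when $z_i\ge\alpha'$. So the junctions $A|B$ are the marked jobs with $z_i\ge\max(\alpha,\alpha')$.

If $\alpha<\alpha'$, then $\tau$ lies in the left child, whose parameters are $(\alpha,\alpha'-\alpha)$. Otherwise it lies in the right child, whose parameters are $(\alpha-\alpha',\alpha')$. In both cases the new $f$ is $\max(\alpha,\alpha')$, so exactly the junctions $A|B$ are erased. Each resulting copy of $AB$ changes the phase by $\alpha-\alpha'$, which gives the statement for the child. ∎

Counting jobs and ticks shows that $A$ and $B$ occur $\alpha'$ and $\alpha$ times per job. Taking $\tau=p/q$ and $\phi=0$ also shows that a word of the tree with length $q$ and sum $p$ has arrival times

$$a_i=\lfloor ip/q\rfloor,\qquad 0\le i\le q.\tag{8}$$

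### B. The Two-Block Theorem

Call a node $(A,B)$ *reachable* if the junction of the left word with the right word is unstable at each of its proper ancestors. Call it *terminal* if it is reachable and $A|B$ is stable. By Lemma 3.4, both words of a reachable node are indecomposable.

*The Descent:* Start at the root. If the current node is terminal, or if $\tau=p/q$, stop. Otherwise move to the child whose interval contains $\tau$.

Each move solves one new block and subtracts one of $\alpha,\alpha'$ from the other, as in Euclid's algorithm. The merging is in the spirit of the pool-adjacent-violators method [13], applied to all copies of a junction at once. The key point is that only one of the four possible junctions has to be tested.

*Lemma 4.2:* At a terminal node,

$$\mu(B)\le\mu(A)\le\lambda(B)\le\lambda(A)\quad\text{and}\quad\mu(B)<\lambda(A).\tag{9}$$

In particular, $A|A$, $A|B$, $B|A$, and $B|B$ are all stable.

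*Proof:* The middle inequality holds by definition, and it implies $A\ne(0)$. There are three cases.

*The root.* Lemma 3.2 gives $\lambda(B)\le\lambda(A)$. By (7), either $\mu(B)=0$ or $\mu(B)<\mu(A)$. This proves (9).

*A left child.* Here $B=AB_0$, and Lemma 3.4 gives $\lambda(B)<\lambda(A)$. Hence $A|A$ is stable, and repeating the solution of $A$ solves the word $A^n$. Choose $n$ with $nq\ge q'$, and place the ends of $B$ and $A^n$ at time zero. By (8), their arrival times $i$ jobs before the end satisfy

$$\lfloor-ip'/q'\rfloor\le\lfloor-ip/q\rfloor,\qquad 0\le i\le q'.$$

Compare $B$ with the last $q'$ jobs of $A^n$. The first of those jobs starts no earlier than it arrives, so Lemma 3.2 applies and gives $\mu(B)\le\mu(A)$.

*A right child.* Here $A=A_0B$, and Lemma 3.4 gives $\mu(B)=0$ or $\mu(B)<\mu(A)$. Hence $B|B$ is stable, and repeating the solution of $B$ solves $B^n$. Place the beginnings of $A$ and $B^n$ at time zero, where $nq'\ge q$. Since $\lfloor ip/q\rfloor\le\lfloor ip'/q'\rfloor$ for $0\le i\le q$, comparison with the first $q$ jobs of $B^n$ gives $\lambda(A)\ge\lambda(B)$. ∎

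The *tiled path* of a node is obtained by replacing each copy of $A$ and $B$ in Lemma 4.1 by its solution.

*Theorem 4.1:* Let **A1** and **A2** hold, and let the arrivals be clocked. There is a $K$, depending only on $\theta$, $\psi$, and $\tau$, such that the following hold for all $N$ and $\phi$.

1) Suppose that the descent stops with $p/q<\tau<p'/q'$. Then the optimal path equals the tiled path on the jobs $K\le i<N-K$. Such a job is a leader if and only if $\{i\tau+\phi\}<f$.
2) Suppose that it stops with $\tau=p/q$. If $\mu(A)<\lambda(A)$, the same conclusion holds, and only $A$ occurs. Otherwise none of the jobs $K\le i<N-K$ is a leader.
3) If it does not stop, then $\tau$ is irrational and the number of blocks is $o(N)$.

Under **A3**, only 1) and the first alternative of 2) are possible.

*Proof:* 1) Let stars denote the tiled path. By Lemma 4.2 it satisfies (3)–(4), so it solves every window problem with its own boundary values.

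The optimal path has $y_0=a_0\le y_0^*$. Let $j<N$ be the last index with $y_j\le y_j^*$. Lemma 3.2 gives $y_i\le y_i^*$ for $0\le i\le j$, so every marked job in this range is a leader. By uniqueness, the two paths agree between the first and the last of these marked jobs. It remains to bound $N-j$.

Suppose that $j<N-1$. For $j<i<N$ we have $y_i>y_i^*\ge a_i$. Thus job $i$ waits, $x_{i-1}=y_i>x_{i-1}^*$, and $g_{i-1}\ge g_{i-1}^*$. Therefore

$$\lambda_i-\lambda_i^*\le\lambda_{i-1}-\lambda_{i-1}^*-\nu_i^*.$$

Also $\lambda_j<\lambda_j^*$, because $y_j\le y_j^*$ and $x_j>x_j^*$. Summing, and using $\lambda_{N-1}>0$, gives

$$\sum_{j<i<N}\nu_i^*\le\max_i\lambda_i^*.\tag{10}$$

The right side depends only on the two blocks. By Lemma 4.1, runs of $A$ and of $B$ contain at most $f/\alpha$ and $f/\alpha'$ copies. So junctions $B|A$ occur at bounded distances. By (9), each contributes $\lambda(A)-\mu(B)>0$ to (10). This bounds $N-j$.

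For the other parts, note that at any reachable node whose interval contains $\tau$,

$$\text{every unmarked job with }\max(q,q')\le i<N-\max(q,q')\text{ waits.}\tag{11}$$

Indeed, such a job is interior to a copy of an indecomposable word. The optimal start times at both ends of that copy are at least the arrival times, so Lemma 3.2 applies.

2) If $\mu(A)<\lambda(A)$, repeat the proof of 1), using the junctions $A|A$ in (10). Now let $\mu(A)\ge\lambda(A)$. By (11), it suffices to show that no marked job $i\ge q$ is a leader. Suppose that $i$ is the last such leader, and put $k=\min(i+q,N)$.

Comparison with $A$ on each side of $i$, together with (4), gives

$$\mu(A)\le\mu_{i-1}\le\lambda_i\le\lambda(A),$$

and shows that jobs $i+1,\ldots,k-1$ wait. So equality holds throughout, and by propagation jobs $i,\ldots,k-1$ copy the solution of $A$. If $k<N$, then $k$ is a later marked leader. If $k=N$, then $\mu_{N-1}$ equals a multiplier $\mu_l$ of $A$. These are all positive, by (5) and $\mu(A)=\lambda(A)$. This contradicts (3), since $y_N=\infty$.

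3) Every rational is reached after finitely many moves, so $\tau$ is irrational. Along the descent, $q$ and $q'$ tend to infinity. Marked jobs have frequency $f\le1/\min(q,q')$, so (11) proves the claim.

Under **A3**, Lemma 3.3 with $D=1$ bounds all block lengths, which excludes 3) and the second alternative of 2). ∎

*Remark 4.1:* In case 1), the controls within a block do not depend on where the block occurs. They also stay fixed as $\tau$ ranges over $(p/q,p'/q')$. Only the order and proportions of the two blocks change. The long-run cost per job is $\alpha'c(A)+\alpha c(B)$, which is affine in $\tau$ on that interval.

*Example:* Let $\theta(u)=4/u$, $\psi(s)=s$, and $1<\tau<2$. The descent meets only the following words, with values rounded.

| Word | Controls | $\lambda$ | $\mu$ |
|---|---|---|---|
| $(1)$ | 1 | 4 | 3 |
| $(1,1,2)$ | 1.074, 1.274, 1.652 | 3.466 | 0.466 |
| $(1,2)$ | 1.297, 1.703 | 2.379 | 0.379 |
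| $(2)$ | 2 | 1 | 0 |

The junctions $(1)|(2)$ and $(1)|(1,2)$ are unstable. Consecutive rows form the three terminal nodes, with intervals $[1,4/3)$, $[4/3,3/2)$, and $[3/2,2)$. The table therefore solves the problem, away from the ends, for every such $\tau$, $\phi$, and $N$.

### C. Joint Control of Releases and Processing Times

Suppose now that $N$ jobs must be completed by an integer time $H$. A *plan* consists of integer release times $0\le a_0\le\cdots\le a_{N-1}$ and controls with $x_{N-1}\le H$. Its cost is $J$ in (1). The next result is an analog of Hajek's theorem [6] with controlled service, and it gives the optimal value. The use of translates in its proof is borrowed from Aubry–Mather theory [14].

*Theorem 4.2:* Let **A1** and **A2** hold. If $(A,B)$ is terminal and $p/q\le H/N\le p'/q'$, the least cost of a plan is

$$(p'N-q'H)\,c(A)+(qH-pN)\,c(B).\tag{12}$$

It is attained by $a_i=\lfloor iH/N\rfloor$ and the tiled path.

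*Proof:* Put $\tau=H/N$. By Lemma 4.1, or by (8) if $\tau=p'/q'$, the stated releases form a product of copies of $A$ and $B$. Counting jobs and ticks gives the coefficients in (12).

For the lower bound, call a triple of two-sided sequences $(a,x,y)$ *cyclic* if $a$ is integer valued, $a_i\le y_i<x_i\le y_{i+1}$, and each sequence increases by $H$ when $i$ increases by $N$. Every plan extends to a cyclic triple with the same cost per period.

Cyclic triples are closed under index shifts, integer time shifts, and componentwise minima and maxima. Once $a_0=0$ is imposed, the cost has compact sublevel sets, so a minimizer exists. By (6), the maximum of two minimizers is a minimizer.

Take a minimizer, and let $m$ maximize the periodic sequence $a_j-j\tau$. For $0\le i<N$, its translate with releases

$$a_j^{(i)}=a_{j-i+m}-a_m+\lfloor i\tau\rfloor$$

satisfies $a_j^{(i)}\le\lfloor j\tau\rfloor$, with equality at $j=i$. The maximum of these $N$ translates is thus a minimizer with releases $\lfloor j\tau\rfloor$. For these releases the cyclic problem is convex. Its Kuhn–Tucker conditions are (3)–(4) for all $i$, and the tiled path satisfies them by Lemma 4.2. ∎

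## V. BLOCK LENGTHS UNDER A LARGE PROCESSING COST

We now replace $\theta$ by $\beta\theta$ and let $\beta\to\infty$. The proofs for this section are in the Appendix.

*Assumption* **C**: $\tau$ is irrational, $\theta$ is twice continuously differentiable with $\theta''>0$, and

$$h=\psi(\tau+1)-\psi(\tau)>0.$$

For $\psi(s)=(s-\delta)^2$, the last condition is $\delta<\tau+1/2$. Define

$$\Delta=qq'(q+q'),\qquad\Gamma=\frac{2\beta\,\theta''(\tau)}{h}.$$

The number $\Delta$ is attached to a node, and it increases along the descent.

*Theorem 5.1:* Assume **A1**, **A2**, and **C**, and fix $0<\epsilon<1$. For all large $\beta$, the descent passes every node with $\Delta\le(1-\epsilon)\Gamma$, and stops no later than the first node with $\Delta\ge(1+\epsilon)\Gamma$. Both blocks of the terminal node end with a critical job.

For example, let $\tau$ be the golden ratio, $\theta(u)=1/u$, and $\psi(s)=s^2$. The two block lengths are consecutive Fibonacci numbers $F_n,F_{n+1}$. They advance to the next pair when $\beta\sim\tau^6F_nF_{n+1}F_{n+2}/4$.

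By Theorems 4.1 and 5.1, for large $\beta$ the long-run fraction $f(\beta)$ of critical jobs is the value of $f$ at the terminal node. Let $Q_n$ be the denominators of the convergents of $\tau$. Its irrationality exponent is

$$\omega=1+\limsup_n\frac{\log Q_{n+1}}{\log Q_n}.$$

*Corollary 5.1:* Under the assumptions of Theorem 5.1,

$$\liminf_{\beta\to\infty}\frac{\log(1/f(\beta))}{\log\beta}=\frac1{2\omega-1},\qquad\limsup_{\beta\to\infty}\frac{\log(1/f(\beta))}{\log\beta}=\frac{\omega-1}{2\omega-1}.$$

The values are $0$ and $1/2$ if $\omega=\infty$. Moreover, $\beta^{1/3}f(\beta)$ stays between two positive constants for large $\beta$ if and only if $\tau$ has bounded partial quotients.

Since $\omega=2$ for almost every $\tau$, the typical exponent is $1/3$.

## VI. MERGED PERIODIC SOURCES

We drop the clock and merge sources that release jobs at times $\phi_s+\tau_s\mathbb Z$. Ties are broken by source index, and the horizon consists of $N$ consecutive jobs. With $d$ sources and $1/\tau=\sum_s1/\tau_s$, counting arrivals gives $a_k-a_j\ge(k-j-d)\tau$. So Lemma 3.3 applies with $D=d\tau$.

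We use Slater's three-gap theorem [15]: for a rotation of a circle and a half-open arc, the numbers of steps between successive visits to the arc take at most three values. If there are three, the largest is the sum of the other two.

*Theorem 6.1:* Assume **A1**–**A3**, let there be two sources, and let $L$ be as in Lemma 3.3. The blocks lying within jobs $L,\ldots,N-L-1$ have at most three lengths. If there are three, the largest is the sum of the other two. The same holds for busy periods.

*Proof:* Once the jobs before $i$ have been listed, let $t_1,t_2$ be the next unlisted arrival times of the two sources. Put $\zeta_i=t_2-t_1\in[-\tau_1,\tau_2)$. If $\zeta_i\ge0$, job $i$ comes from source 1 and $\zeta_{i+1}=\zeta_i-\tau_1$. Otherwise it comes from source 2 and $\zeta_{i+1}=\zeta_i+\tau_2$. Thus $\zeta_i$ evolves by a rotation of a circle of length $\tau_1+\tau_2$.

Let jobs $i,i'\in[L,N-L]$ come from the same source, with $|\zeta_i|\le|\zeta_{i'}|$. Seen from job $i'$, the other source is delayed by $|\zeta_{i'}|-|\zeta_i|$ compared with the view from job $i$. None of its jobs crosses the reference job. Hence

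$$a_{i+l}-a_i\le a_{i'+l}-a_{i'}\qquad\text{for all }l.$$

The block containing job $i-1$ solves $\mathcal P(j,k;a_j,a_k)$ for some $i-L\le j<k<i+L$. Compare it with the optimal path on the window shifted by $i'-i$, measuring time from $a_i$ and $a_{i'}$, respectively. Lemma 3.2 gives

$$x_{i-1}-a_i\le x_{i'-1}-a_{i'}.$$

Consequently, the jobs in this range with $x_{i-1}\le a_i$ are those whose $\zeta_i$ lies in an interval containing or adjoining zero. The same is true of the jobs with $x_{i-1}<a_i$. Only finitely many jobs are involved, so both intervals may be taken half-open. Slater's theorem completes the proof. ∎

*Theorem 6.2:* For every integer $m\ge7$, there are costs satisfying **A1**–**A3** and three periodic sources for which at least $m/2$ block lengths occur, each at a positive fraction of the jobs as $N\to\infty$.

*Proof:* Put $\kappa=m(m+1)/2$ and $\psi(s)=s$. Choose $\theta$ satisfying **A1** with $\theta'(u)=\kappa(u-2)$ on $[1/2,1]$. Let $Y=(1)$, so that $\lambda(Y)=\kappa$ and $\mu(Y)=\kappa-1$.

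For $(m+1)/2\le n\le m$, let $X_n=(0,1,\ldots,1)$ have $n$ letters. Consider the controls

$$u_l=1-\frac1n+\frac{l-(n-1)/2}{\kappa},\qquad0\le l<n.$$

They lie in $[1/2,1]$, sum to $n-1$, and satisfy $\lambda_{l+1}=\lambda_l-1$. For $0<l<n$, job $l$ waits for a time $(n-l)(1/n-l/(2\kappa))>0$. By Lemma 3.1 these controls solve $X_n$, which is indecomposable, with

$$\lambda(X_n)=\kappa+\frac\kappa n+\frac{n-1}2,\qquad\mu(X_n)=\kappa+\frac\kappa n-\frac{n+1}2\ge\kappa.$$

In particular, $\mu(X_m)=\kappa$ and $\mu(X_n)<\kappa+m=\lambda(X_m)$. So $Y|Y$, $Y|X_n$, $X_n|X_m$, and $X_m|Y$ are stable.

Let the sources release jobs at the multiples of $1$, $M$, and $M+1$, where $M$ is a large integer. Lemma 3.3 bounds block lengths by an $L$ independent of $M$. The two slow sources release jobs at times $(n-1)M$ and $(n-1)(M+1)$. For large $M$, the interarrival sequence around these times therefore contains $Y^LX_nX_mY^L$. This pattern recurs every $M(M+1)$ time units.

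Each stretch $Y^L$ contains a leader. Between two such leaders all junctions are stable, so the optimal path contains $X_n$ as a block. There are at least $m/2$ choices of $n$. ∎

## VII. SUMMARY AND CONCLUSION

For identical jobs with clocked arrivals, the search for critical jobs reduces to a descent of the Stern–Brocot tree with one costate test per step. If the system-time cost is strictly increasing, the descent always stops, and at most two blocks describe the optimal path away from the ends of the horizon. Under the same condition, a bound on the number of block lengths survives for two merged sources and fails for three. We have not treated sources with different costs, or multistage lines, where a leader at one stage need not decouple the others.

## APPENDIX

*Proof of Theorem 5.1:* The nodes whose intervals contain $\tau$ form an infinite path, independent of $\beta$. Along it, both word lengths tend to infinity, and $p/q$ and $p'/q'$ tend to $\tau$.

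Let $\mathcal N$ be the first node of the path with $\Delta\ge(1+\epsilon)\Gamma$, and let $R$ be its larger word length. If its parent has lengths $m\le\bar m$, then $m\bar m^2<(1+\epsilon)\Gamma$ and $R\le2\bar m$. Since $m\to\infty$ with $\beta$, we have $R^2=o(\beta)$.

Let $X\ne(0)$ be a word of a reachable node on the path, no deeper than $\mathcal N$. Write $q$ for its length, $p$ for its sum, and $r=p/q$. Then $X$ is indecomposable, $q^2/\beta\to0$, and $r$ stays in a compact subset of $(0,\infty)$. The estimates below are uniform over these words. Recall that now $\lambda_i=-\beta\theta'(u_i)$.

We first bound the system times. Since $g_i\ge\psi'(0)$, (5) gives $\lambda_j\le\lambda_i+O(q)$ for $i<j$. Suppose that $x_{l-1}>lr$ for some $0<l<q$. The controls sum to at most $p$, so there are $i<l\le j$ with $u_i\ge x_{l-1}/l>r>u_j$. Then

$$0<\theta'(u_i)-\theta'(r)\le\theta'(u_i)-\theta'(u_j)\le O(q/\beta).$$

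Hence $u_i-r=O(q/\beta)$ and $x_{l-1}\le lr+o(1)$. By (8), all system times are at most $r+1+o(1)$.

It follows that $g_i=O(1)$ and $u_i=O(1)$, so $\lambda_i$ is at least a constant times $\beta$. Thus $\mu(X)>0$ for large $\beta$. By (3), the last job is critical and $\sum_iu_i=p$.

By (5), the $\lambda_i$ now differ by $O(q)$. Since the $u_i$ average to $r$, we get $u_i=r+O(q/\beta)$. Therefore

$$g_i=\psi'(r+\{ir\})+o(1),\qquad\frac1q\sum_i\lambda_i=-\beta\theta'(r)+o(q).$$

The second relation follows by expanding $\theta'$ about $r$, since the linear terms sum to zero. Substituting $\lambda_i=\lambda(X)-\sum_{l<i}g_l$ gives

$$\begin{aligned}\lambda(X)&=-\beta\theta'(r)+\sum_{l=0}^{q-1}\Big(1-\frac{l+1}q\Big)g_l+o(q),\\ \mu(X)&=-\beta\theta'(r)-\sum_{l=0}^{q-1}\frac{l+1}q\,g_l+o(q).\end{aligned}\tag{13}$$

As $q\to\infty$ along the path, the points $(l/q,\{lr\})$, $0\le l<q$, become equidistributed in the unit square. Indeed, their Weyl sum with integer frequency $(k_1,k_2)\ne(0,0)$ vanishes unless $q$ divides $k_1+k_2p$. This happens only finitely often, because $p/q$ tends to an irrational. Hence each sum in (13), divided by $q$, tends to

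$$\frac12\int_0^1\psi'(\tau+v)\,dv=\frac h2.$$

Now apply (13) to both words of a reachable node no deeper than $\mathcal N$. Since $p'/q'-p/q=1/(qq')$,

$$\begin{aligned}\mu(A)-\lambda(B)&=\beta\big[\theta'(p'/q')-\theta'(p/q)\big]-(q+q')\big(h/2+o(1)\big)\\&=\frac h{2qq'}\big[(1+o(1))\Gamma-(1+o(1))\Delta\big],\end{aligned}$$

where the errors vanish as both $\beta$ and the depth of the node grow. Beyond a fixed depth, and for large $\beta$, this is positive if $\Delta\le(1-\epsilon)\Gamma$ and negative at $\mathcal N$. At each of the finitely many shallower nodes, either $A=(0)$ or (13) shows that $\mu(A)-\lambda(B)\to\infty$. This proves the theorem. ∎

*Proof of Corollary 5.1:* We use standard facts about continued fractions [16]. Let $b_n$ be the partial quotients, and let $\eta_n=|Q_n\tau-P_n|$, where $P_n/Q_n$ is the $n$th convergent. Then $1/(2Q_{n+1})<\eta_n<1/Q_{n+1}$ and $b_{n+1}\eta_n<\eta_{n-1}$. The nodes of the path have word lengths $Q_n$ and $Q_{n-1}+jQ_n$, for $1\le j\le b_{n+1}$, and

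$$f=\eta_{n-1}-(j-1)\eta_n.$$

In particular, $f$ decreases along the path. Write $\lesssim$ for inequality up to a constant independent of $\beta$ and $n$.

Suppose that $Q_{n+1}\lesssim Q_n^\gamma$. Let $m\le\bar m$ be the lengths at the terminal node, and $m_0\le\bar m_0$ those at its parent. Theorem 5.1 gives

$$\bar m_0^{\,2+1/\gamma}\lesssim m_0\bar m_0^2\lesssim\beta\lesssim m\bar m^2\lesssim m^{1+2\gamma}.$$

From $q\alpha'+q'\alpha=1$ we have $1/(2\bar m_0)\le1/\bar m\le f\le1/m$. Thus

$$\beta^{-\gamma/(2\gamma+1)}\lesssim f(\beta)\lesssim\beta^{-1/(2\gamma+1)}.\tag{14}$$

Any $\gamma>\omega-1$ is allowed, and so is $\gamma=1$ if the partial quotients are bounded. Without any assumption on $\omega$, the bound $m_0\ge1$ gives $\beta^{-1/2}\lesssim f(\beta)\le1$.

To see that these bounds are attained, take $\beta=CQ_nQ_{n+1}^2$ with $n$ large.

If $C$ is a large constant, the descent passes the node with lengths $Q_n,Q_{n+1}$. Hence $f(\beta)\le\eta_n+\eta_{n+1}<2/Q_{n+1}$.

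If $C$ is a small constant, it stops no later than the node with $j=\lceil b_{n+1}/2\rceil$, where $\Delta\ge Q_nQ_{n+1}^2/4$. Hence $f(\beta)\ge\eta_{n-1}/2>1/(4Q_n)$.

Along a subsequence with $\log Q_{n+1}/\log Q_n\to\omega-1$, these estimates match (14) and give the two stated limits. The second also gives $\beta^{1/3}f(\beta)\gtrsim(Q_{n+1}/Q_n)^{2/3}$, which is unbounded if the partial quotients are unbounded. ∎
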